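\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\BReg}{\operatorname{BayesRegret}}

\title{Thompson Sampling for Arbitrary Inventory Systems\\ with Censored Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with censored feedback in an arbitrary dynamic system. In each of $T$ episodes, a policy makes up to $H$ adaptive stocking decisions against $d$ independent streams of i.i.d.\ demand, and only sales are observed. The dynamics and the bounded episode reward are known but otherwise unrestricted. The demand distributions are unknown and arbitrary. We prove that unmodified Thompson Sampling (TS), under every prior, has Bayesian regret $\tilde O(\sqrt{dT\log|\Pi|}+d^3\log|\Pi|)$ against any finite policy class $\Pi$. The bound is polylogarithmic in $H$ and does not depend on the number of states, actions or demand values. An elimination algorithm attains the leading term for every fixed choice of demand distributions. A lower bound then identifies the minimax regret as $\sqrt{d\log(2H)\,T\log|\Pi|}$, up to one logarithmic factor. Independence cannot be dropped: two dependent demands already force regret of order $T^{2/3}$. The main tool is a rule that cuts up censored sales records and reassembles them into exact simulations of policies that were never played.
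\end{abstract}

\section{Introduction}

In the repeated newsvendor problem, a retailer picks a stock level $y$, faces a random demand $D$ of unknown distribution, and sees only the sales $\min\{D,y\}$. Chen, Qin, Xu, Zhu and Zhang \cite{chen} analyze TS for this problem and propose it as the first member of a larger class, \emph{online learning with censored feedback}. Many members of that class are dynamic: stock is carried over, orders take time to arrive, goods expire, and suppliers charge fixed fees. The retailer then chooses among policies, and two new difficulties appear.
\begin{enumerate}
\item Exploration: stock levels are ordered by how much they reveal, but policies are not. One policy may stock more after a slow week and another after a busy one. Neither sales record determines what the other policy would have sold.
\item Exploitation: the reward need not be concave, or even continuous, in the decisions. An error in the estimated demand distribution can also propagate through the whole season.
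\end{enumerate}
Existing work overcomes these difficulties through convexity, a small demand support, or a special order on the policies. This paper shows that none of these is needed. Censored observation of independent demands is enough for optimal learning, and TS achieves it.

\subsection{Main Contributions}

\subsubsection{Bayesian Regret in Every System}

Theorem~\ref{thm:ts} bounds the regret of TS for every system, every prior and every finite policy class. With one demand stream the bound is $\tilde O(\sqrt{T\log|\Pi|})$, which is also the rate when demand is fully observed. Two ideas drive the proof.

\paragraph{Exact Replay of Censored Sales}
A sale records, for each point below it, that demand did not stop at that point. We file these records point by point and read them back in the order in which another policy asks for them. Until the records run out, this simulates the other policy exactly, so no error accumulates over the horizon.

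\paragraph{Automatic Coverage via TS}
The records that an episode produces are of the same kind as the records that a simulated episode consumes. Up to a factor of two, both are described by about $d\log_2H$ intervals starting at zero, and such intervals are totally ordered. As a result, a typical policy under the posterior soon either becomes replayable or loses half of its posterior mass. This is a general counterpart of the automatic compensation that \cite{chen} describes for Weibull demand.

\subsubsection{Frequentist Regret and Optimality}

Theorem~\ref{thm:freq} gives an algorithm that needs no prior. Corollary~\ref{cor:avg} turns it into a square-root regret bound for systems that run continuously. Theorem~\ref{thm:lower} shows that the dependence on $T$, $d$, $\log H$ and $\log|\Pi|$ is optimal up to a logarithmic factor, and that the square-root rate fails for dependent demands.

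\subsection{Related Work}

\paragraph{Inventory Learning with Censored Demand}
Square-root regret is known for many individual models. These include the newsvendor \cite{huh}, base-stock policies for perishable goods \cite{zcs} and under lead times \cite{aj}, $(s,S)$ policies \cite{yls}, and finite-horizon lost-sales control \cite{hfzz}. Censored first-price auctions are treated in \cite{hzw}. Each proof uses the structure of its model.

The closest general result is due to Zhang, Agrawal, Lobel, Sinclair and Yu \cite{zalsy}. They order policies by whether the data of one can evaluate another, and their regret grows with the square root of the width of this order. An order of small width must be found for each application. Without one, their bound for a $k$-parameter class has exponent $(k+1)/(k+2)$. We evaluate a policy from the pooled data of many others, and the number of demand streams takes the place of the width.

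Wan, Sinclair, Shah and Wainwright \cite{wan} allow general dynamics driven by a discrete input. For inputs with $r$ values and rewards normalized as here, their bounds are $\tilde O(r\sqrt T)$ when the input is hidden and $\tilde O(\sqrt{rT})$ when it is observed. Our results give the second rate for censored inputs (Section~\ref{sec:model}) and also cover continuous ones. The guarantees for policy classes in \cite{madeka,xie} use demand that is observed or can be recovered.

\paragraph{Thompson Sampling Regret Analysis}
Mukherjee, Pham, Pibernik and Xu \cite{muk} obtain $\tilde O(\sqrt T)$ Bayesian regret for the newsvendor with general priors, by a reduction to one-dimensional convex bandits. From Russo and Van Roy we take the exchangeability of the sampled and optimal actions \cite{rv14}, and the use of the entropy of the optimal action as a budget \cite{rv16}. We do not bound a one-step information ratio. Instead we spend the entropy over stages whose lengths adapt to the posterior. The episodic form of TS is that of \cite{orv}.

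\paragraph{Simulation from Logged Data}
Storing observations in queues and reading them back is a known device in bandits \cite{ls} and in tabular off-policy evaluation \cite{mandel}. Splitting a censored observation into pointwise survival records is the idea behind the Kaplan--Meier estimator \cite{km}. Our replay combines the two. It has a continuum of queues, and the new point is that they cost only as much exploration as about $d\log_2H$ bandit arms. Our second algorithm also uses policy elimination \cite{dudik} and the reweighting step of boosting \cite{fs}.

\section{Model Setup and the Thompson Sampling Algorithm}

\subsection{Censored Systems}\label{sec:model}

There are $d$ demand streams with unknown distributions $F=(F_1,\dots,F_d)$ on $[0,\infty)$. A \emph{request} $(i,y)$, with $y\in[0,\infty]$, is answered by $\min\{D,y\}$, where $D\sim F_i$ is drawn independently of the past.

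\begin{definition}
A policy is a known measurable procedure that makes at most $H$ requests and then outputs a reward in $[0,1]$. Its requests and its reward may depend on the earlier answers and on a private random seed of known distribution. Its mean reward is denoted by $V_F(\pi)$.
\end{definition}

A policy thus includes the system it controls, which starts each episode afresh. Let $\Pi$ be a finite set of policies, and let $\pi_\star=\pi_\star(F)$ maximize $V_F$ over $\Pi$, with a fixed rule for ties. In episode $t=1,\dots,T$, the learner runs some $\pi_t\in\Pi$ and sees its requests and their answers.

\begin{definition}
Let $\Delta_t=V_F(\pi_\star)-V_F(\pi_t)$. The frequentist regret, and the Bayesian regret under a prior on $F$, are
\[
\Reg(T,F)=\E\Big[\sum_{t=1}^T\Delta_t\;\Big|\;F\Big],\qquad \BReg(T)=\E\big[\Reg(T,F)\big].
\]
\end{definition}

\noindent\textbf{Examples.}
In a lost-sales inventory system, each period makes one request at the on-hand stock. Lead times, expiry, fixed costs, capacities and multiple suppliers only change the procedure. The lost-sales penalty is unobserved, but it equals $pD-p\min\{D,y\}$, and the first term cancels from the regret. Independent products, different seasons, the prices on a finite menu, and a random supplier capacity can each be given their own stream. The newsvendor is the case $d=H=1$.

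\vspace{2mm}
\noindent\textbf{Policy Classes.}
Any class described by $b$ bits, such as a neural network with finite-precision weights, has $\ln|\Pi|\le b$. One can also compete with all admissible policies. Suppose $F$ lies in a family that has a finite net of radius $1/(HT)$ in total variation, stream by stream. By coupling, moving to the nearest net point changes every value by at most $1/T$. Let $\Pi$ contain a $1/T$-optimal policy for each net point. Then the regret against the unrestricted optimum exceeds the regret against $\Pi$ by at most $3$. For one stream with $r$ given possible values, this gives $\ln|\Pi|=O(r\ln(2HT))$.

\subsection{Preliminaries}

Throughout, $T\ge2$, $C$ is an absolute constant that may change between occurrences, and
\[
K=d\,(1+\lfloor\log_2H\rfloor),\qquad L=\ln(2KT),\qquad \Lambda=\ln(|\Pi|T).
\]
The number $\sigma\in(0,1/2]$ bounds the standard deviation of the reward of every policy, under every $F$ considered. The choice $\sigma=1/2$ is always valid.

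\vspace{2mm}
\noindent\textbf{Segments and Exposure.}
A \emph{segment} is a set of the form $[0,y)$ with $0\le y\le\infty$, or $[0,y]$ with $0\le y<\infty$. Segments are totally ordered by inclusion. In the analysis we allow a request $(i,S)$ for any segment $S$. Its answer is $D$ if $D\in S$, and ``censored'' otherwise. An ordinary request at level $y$ is the case $S=[0,y)$. The request \emph{exposes} the segment $S\cap[0,D]$, which is known from the answer.

\vspace{2mm}
\noindent\textbf{Chains.}
In one episode, let $X_i(x)$ be the number of requests to stream $i$ that expose $x$. This is nonincreasing in $x$ and at most $H$. A \emph{chain} is a pair $c=(i,l)$ with $l\in\{0,\dots,\lfloor\log_2H\rfloor\}$, so there are $K$ chains. The episode defines the segments $W_{(i,l)}=\{x:X_i(x)\ge2^l\}$, and
\begin{equation}\label{eq:dyadic}
X_i(x)\le\sum_l2^l\,\mathbf 1\{x\in W_{(i,l)}\}\le2X_i(x).
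\end{equation}

\noindent\textbf{Quantile Segments.}
For a random segment $W$ and $u\in(0,1]$, the \emph{$u$-segment} of $W$ is $I=\{x:\Prob(x\in W)>u\}$. The $1$-segment is empty. Taking monotone limits in $x$ gives
\begin{equation}\label{eq:quantile}
\Prob(W\supseteq I)\ge u,\qquad \Prob(W\not\subseteq I)\le u .
\end{equation}

\subsection{Algorithm: Thompson Sampling for Censored Systems}

The prior in Algorithm~\ref{alg:ts} is any Borel probability measure on $d$-tuples of distributions. It may be nonparametric, and it may correlate $F_1,\dots,F_d$. The algorithm does not perform the replays described below; they appear only in its analysis.

\begin{algorithm}[htb]
\caption{TS for Censored Systems}\label{alg:ts}
\KwIn{Policy class $\Pi$ and a prior on $F$.}
\For{$t=1,2,\dots$}{
Draw $\tilde F_t$ from the posterior of $F$ given the first $t-1$ episodes\;
Run $\pi_t=\pi_\star(\tilde F_t)$ for one episode and record its requests and answers\;
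}
\end{algorithm}

\section{Bayesian Regret Analysis for Arbitrary Systems}

\begin{theorem}\label{thm:ts}
For every finite policy class and every prior, Algorithm~\ref{alg:ts} satisfies
\[
\BReg(T)\le C\Big(\sigma\sqrt{KL^3\Lambda\,T}+K^3L^5\Lambda\Big).
\]
Moreover, for every $\Delta\in[1/T,1]$,
\begin{equation}\label{eq:count}
\sum_{t=1}^T\Prob(\Delta_t>\Delta)\le C\Lambda\Big(\frac{KL^3\sigma^2}{\Delta^2}+\frac{K^3L^4}{\Delta}\Big).
\end{equation}
\end{theorem}

We first construct the replay (Section~\ref{sec:replay}). We then show that adaptive sampling collects enough data to replay most of the policies it favors (Section~\ref{sec:cover}). Finally, we bound the time until the optimal policy has been evaluated (Section~\ref{sec:certify}).

\subsection{Key Step 1: Exact Replay of Censored Sales}\label{sec:replay}

For each stream $i$, form a \emph{table} with independent rows $r=1,2,\dots$. A row is an increasing sequence of \emph{marks}. Its first mark has distribution $F_i$. After a mark $z$, the next one has distribution $F_i$ conditioned on $(z,\infty)$, and the row ends if that set has probability zero. Tables of different streams are independent.

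A \emph{reader} answers requests from the tables. It keeps the count $A_i(x)$ of its earlier requests to stream $i$ that exposed $x$, starting from zero. It answers $(i,S)$ by
\[
\text{the smallest }x\in S\text{ that is a mark of row }A_i(x)+1\text{ of table }i,
\]
and by ``censored'' if there is no such $x$.

\begin{lemma}\label{lem:reader}
For any adaptive sequence of requests, the reader's answers have the same joint distribution as answers generated by fresh independent demands.
\end{lemma}

Lemma~\ref{lem:reader} is proved in Appendix~\ref{app:reader}. It lets us assume that any block of real episodes was generated by a reader from fresh tables. Let $R_i(x)$ be that reader's final counts. The data reveal row $r$ of table $i$ on $\{x:R_i(x)\ge r\}$. Indeed, the marks in this region are the uncensored sales, and a sale $z$ lies in the row given by the count at $z$ just after its request.

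To \emph{replay} a procedure, we run it with a new seed against a second reader, which starts from zero counts and uses only the revealed marks. The replay \emph{fails} if $A_i(x)>R_i(x)$ ever occurs, and \emph{succeeds} otherwise. It can be computed from the data alone.

For example, suppose the data are a stockout at level $3$, followed by a sale of $7$ at level $10$. Then row $1$ is known on $[0,7]$, with a mark at $7$, and row $2$ is known to be empty on $[0,3)$. A replay that first requests level $9$ receives $7$. Its second request is answered by a stockout at level $2$, but fails at level $5$.

The \emph{ideal replay} uses the same seed and the complete tables. By Lemma~\ref{lem:reader}, it is an exact simulation of the procedure under $F$. If either replay serves a request while keeping $A\le R$, it has consulted only revealed entries, so the other gives the same answer. Hence:
\begin{equation}\label{eq:ideal}
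\text{the replay succeeds if and only if the ideal replay ends with }A\le R\text{, and then the two agree.}
\end{equation}
We never condition on success. Every accuracy statement below is about the ideal replay.

\begin{lemma}\label{lem:compare}
Consider a procedure made of several episodes. For each chain $c$, let $\emptyset=I_{c,0}\subseteq\dots\subseteq I_{c,\bar k}$ be segments. For $1\le k\le\bar k$, define
\[
a_{c,k}=\#\{\text{real episodes with }W_c\supseteq I_{c,k}\},\qquad
b_{c,k}=\#\{\text{ideal episodes with }W_c\not\subseteq I_{c,k-1}\}.
\]
If $W_c\subseteq I_{c,\bar k}$ in every ideal episode and $a_{c,k}\ge2b_{c,k}$, for all $c$ and $k$, then the replay succeeds.
\end{lemma}

\begin{proof}
A point of $I_{c,k}\setminus I_{c,k-1}$ lies in $W_c$ for at least $a_{c,k}$ real episodes and at most $b_{c,k}$ ideal ones. A point outside $I_{c,\bar k}$ lies in no ideal $W_c$. So every point lies in $W_c$ at least twice as often in the real episodes as in the ideal ones. Summing \eqref{eq:dyadic} over episodes gives $A\le R$, and \eqref{eq:ideal} applies.
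\end{proof}

\subsection{Key Step 2: Coverage under Adaptive Sampling}\label{sec:cover}

Fix $\epsilon\in[1/(8T),1]$ and set
\[
\lambda=\ln(3eKT),\qquad n_1=\Big\lceil\frac{K\lambda}{\epsilon}\Big\rceil,\qquad n_2=\Big\lceil\frac{3\lambda(\sigma^2+\epsilon)}{\epsilon^2}\Big\rceil,\qquad n=n_1+n_2 .
\]
The \emph{test} of a policy $\pi$ is the following procedure. It discards rare episodes that would use an unusually large amount of data.
\begin{enumerate}
\item Run $n_1$ pilot episodes of $\pi$. For each chain $c$, let $U_c$ be the union of their segments $W_c$.
\item Run $n_2$ \emph{trimmed} episodes of $\pi$. In these, each requested segment $S$ is replaced by the largest segment $S'\subseteq S$ whose exposure would keep $W_c\subseteq U_c$ for all $c$. If $S'\ne S$ and the answer is censored, abandon the episode with reward $0$. Otherwise the answer is also the answer to $S$, and the episode continues.
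\item Output the average reward of the trimmed episodes.
\end{enumerate}
Compare a trimmed episode with the untrimmed episode that has the same seed and demands, and let $W_c$ denote the segments of the latter. The trimmed segments are contained in $W_c\cap U_c$. If the trimmed episode is abandoned, the untrimmed request exposes a subsegment of $S$ strictly larger than $S'$. In that case $W_c\not\subseteq U_c$ for some $c$.

\begin{lemma}\label{lem:test}
Under $F$, the output of the test is within $2\epsilon$ of $V_F(\pi)$ with probability at least $1-1/(eT)$.
\end{lemma}

Lemma~\ref{lem:test} is proved in Appendix~\ref{app:test}. Now define
\[
\bar k=\lceil\log_2(16Kn_1)\rceil,\qquad \gamma=\frac1{16K\bar k},\qquad M=\frac{16n+6\cdot2^{\bar k}\ln(1/\gamma)}{\gamma}.
\]
Each of $\lambda$, $\bar k$ and $\ln(1/\gamma)$ is at most $CL$, and $2^{\bar k}\le32Kn_1$. Therefore
\begin{equation}\label{eq:M}
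M\le C\Big(\frac{KL^2\sigma^2}{\epsilon^2}+\frac{K^3L^3}{\epsilon}\Big).
\end{equation}

\begin{lemma}\label{lem:cover}
Fix $F$, a distribution $\mu$ on $\Pi$, and an integer $m$. Suppose $m$ episodes are played, where episode $s$ uses a policy drawn from a distribution $\rho_s$ determined by the earlier episodes. Let
\[
G=\Big\{\pi:\sum_{s=1}^m\rho_s(\pi)\ge M\mu(\pi)\Big\},
\]
and let $\Gamma$ be the set of policies whose test is replayed successfully from these episodes. Then $\E\,\mu(G\setminus\Gamma)\le1/4$.
\end{lemma}

\begin{proof}
Let $I^\pi_{c,k}$ be the $2^{-k}$-segment of $W_c$ in an untrimmed episode of $\pi$. These segments are deterministic. Use them to define $a^\pi_{c,k}$ and $b^\pi_{c,k}$ for the test of $\pi$, as in Lemma~\ref{lem:compare}, and put
\[
\bar a^\pi_{c,k}=\sum_{s=1}^m\sum_{\pi'}\rho_s(\pi')\,\Prob_{\pi'}\big(W_c\supseteq I^\pi_{c,k}\big),
\]
where $\Prob_{\pi'}$ refers to one episode of $\pi'$. For each fixed $\pi$, each of the following three events has probability at least $15/16$.

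\emph{(i) Every ideal episode has $W_c\subseteq I^\pi_{c,\bar k}$ for all $c$.} It suffices that the pilot episodes do. By \eqref{eq:quantile}, this fails with probability at most $Kn_12^{-\bar k}\le1/16$.

\emph{(ii) $b^\pi_{c,k}\le4n2^{-k}+\ln(1/\gamma)$ for all $c,k$.} Given its predecessors, each ideal episode contributes to $b^\pi_{c,k}$ with probability at most $2^{1-k}$. Thus $\E\exp(b^\pi_{c,k})\le\exp(4n2^{-k})$. By Markov's inequality, each of the $K\bar k$ bounds fails with probability at most $\gamma$.

\emph{(iii) $a^\pi_{c,k}\ge\bar a^\pi_{c,k}/2-\ln(1/\gamma)$ for all $c,k$.} A Bernoulli variable $Z$ with mean $q$ satisfies $\E e^{-Z}\le e^{-q/2}$. Applying this episode by episode gives $\E\exp(\bar a^\pi_{c,k}/2-a^\pi_{c,k})\le1$. Markov's inequality again applies.

Call $\pi\in G$ \emph{typical} if
\[
\mu\big\{\pi'\in G: I^{\pi'}_{c,k}\supseteq I^\pi_{c,k}\big\}>\gamma\qquad\text{for all }c\text{ and }1\le k\le\bar k .
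\]
For a given $(c,k)$, consider the violating policy with the smallest segment, if there is one. Its set in the display contains every violator, so the violators have mass at most $\gamma$. Hence, for every realization of $G$, the atypical members of $G$ have mass at most $K\bar k\gamma=1/16$.

If $\pi$ is typical, then \eqref{eq:quantile} and the definition of $G$ give $\bar a^\pi_{c,k}\ge M\gamma2^{-k}$. On events (ii) and (iii),
\[
a^\pi_{c,k}\ge8n2^{-k}+3\ln(1/\gamma)-\ln(1/\gamma)\ge2b^\pi_{c,k}.
\]
With (i), Lemma~\ref{lem:compare} yields $\pi\in\Gamma$. So a policy in $G\setminus\Gamma$ is either atypical or violates one of (i)--(iii). The expected mass of such policies is at most $4/16$.
\end{proof}

The proof uses only union bounds. This matters because the tables that drive the replay also determine which policies are played.

\subsection{Key Step 3: Certifying the Optimal Policy}\label{sec:certify}

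Let TS run indefinitely. Write $\rho_t$ for the posterior distribution of $\pi_\star$ before episode $t$, which is also the distribution of $\pi_t$. Each $\rho_t(\pi)$ is a martingale.

Set $J=\lceil\Lambda\rceil$. We divide the episodes into consecutive \emph{stages}, each with fresh tables. At the end of a stage, we replay the test of every policy from that stage's data. A policy is \emph{certified} once it has $2J-1$ successful replays, and $\hat V(\pi)$ is then the median of their outputs.

At the start of stage $j$, let $B_j$ be the set of uncertified policies and let $\beta_j$ be its posterior mass. If $\beta_j>1/T$, the stage lasts $m_j=\lceil2M/\beta_j\rceil$ episodes. Otherwise we form no more stages. Let $\nu$ be the number of stages formed.

From now on, the \emph{history} consists of the observed episodes and the seeds of the completed replays. The seeds are independent of $F$ and of the episodes, so they do not change the posterior. The stages, the certified set and the values $\hat V$ are determined by the history.

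\begin{lemma}\label{lem:certify}
If $J\le T$, then $\sum_{t=1}^T\Prob(\pi_\star\text{ is uncertified before episode }t)\le CMJL$.
\end{lemma}

\begin{proof}
Condition on the history at the start of a stage $j\le\nu$. Let $\rho$ and $\rho^+$ be the posteriors at its start and after its last episode. Let $u_j(\pi)$ be the number of successes that $\pi$ still needs. With $\varphi(z)=z\ln(1/z)$, define the potential
\[
\Psi_j=\sum_{\pi\in B_j}\big[\varphi(\rho(\pi))+\rho(\pi)u_j(\pi)\big].
\]
By concavity of $\varphi$ and because $\beta_j>1/T$,
\begin{equation}\label{eq:psi}
\beta_j\le\Psi_j\le\beta_j\ln(|\Pi|/\beta_j)+2J\beta_j\le3J\beta_j .
\end{equation}
Let $\Gamma$ be the set of policies replayed successfully in this stage. Since $\varphi\ge0$ on $[0,1]$ and $\E\rho^+=\rho$,
\begin{equation}\label{eq:drop}
\Psi_j-\E\Psi_{j+1}\ge\sum_{\pi\in B_j}\big[\varphi(\rho(\pi))-\E\varphi(\rho^+(\pi))\big]+\E\,\rho^+(B_j\cap\Gamma).
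\end{equation}

Put $\mu=\rho(\cdot\mid B_j)$. Let $G_0$ consist of the policies in $B_j$ whose posterior mass stays at least $\rho(\pi)/2$ throughout the stage, including at $\rho^+$. For $\pi\in G_0$, the sampling probabilities in the stage sum to at least $m_j\rho(\pi)/2\ge M\mu(\pi)$. Applying Lemma~\ref{lem:cover} for each $F$ and averaging gives $\E\,\mu(G_0\setminus\Gamma)\le1/4$.

Take $\pi\in B_j$ with $\rho(\pi)>0$. Stop its posterior mass when it first falls below $\rho(\pi)/2$, or at the end of the stage, and write the stopped value as $Z\rho(\pi)$. Then $\E Z=1$, and concavity gives
\[
\varphi(\rho(\pi))-\E\varphi(\rho^+(\pi))\ge\rho(\pi)\,\E[Z\ln Z-Z+1]\ge\tfrac17\,\rho(\pi)\,\Prob(\pi\notin G_0).
\]
Here we used that $z\ln z-z+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. We also have $\rho^+(B_j\cap\Gamma)\ge\frac12\beta_j\,\mu(G_0\cap\Gamma)$. Substituting both bounds into \eqref{eq:drop},
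\[
\Psi_j-\E\Psi_{j+1}\ge\frac{\beta_j}{7}\big(1-\E\,\mu(G_0\setminus\Gamma)\big)\ge\frac{\beta_j}{10}\ge\frac{\Psi_j}{30J}.
\]

Remove the conditioning and iterate. This gives $\E[\Psi_j\mathbf 1\{\nu\ge j\}]\le3Je^{-(j-1)/(30J)}$. On $\{\nu\ge j\}$ we have $\Psi_j>1/T$ by \eqref{eq:psi}, so
\[
\Prob(\nu\ge j)\le3JT\,e^{-(j-1)/(30J)}\qquad\text{and}\qquad \E\nu\le CJ\ln(3JT)\le CJL .
\]
Given the history at its start, stage $j$ contains on average $m_j\beta_j\le2M+1$ episodes in which $\pi_\star$ is uncertified. The episodes after the last stage and up to $T$ contribute at most $T\,\E\beta_{\nu+1}\le1$. The total is at most $(2M+1)\E\nu+1$.
\end{proof}

\subsection{Putting All Together}

We may assume $J\le T$, since otherwise Theorem~\ref{thm:ts} is trivial. Fix $\Delta\in[1/T,1]$ and take $\epsilon=\Delta/8$.

Call an ideal test \emph{wrong} if its output is more than $2\epsilon$ from $V_F(\pi)$. Given $F$ and everything before a stage, Lemmas~\ref{lem:reader} and~\ref{lem:test} show that this has probability at most $1/(eT)$. Let $\mathcal E$ be the event that every policy has fewer than $J$ wrong ideal tests in the first $\min\{\nu,T\}$ stages. Then
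\[
\Prob(\mathcal E^c)\le|\Pi|\binom TJ(eT)^{-J}\le|\Pi|e^{-J}\le1/T .
\]
On $\mathcal E$, every policy certified by episode $T$ satisfies $|\hat V(\pi)-V_F(\pi)|\le2\epsilon$, by \eqref{eq:ideal} and the definition of the median.

Fix $t\le T$, and let $\mathcal C_t$ be the event that both $\pi_t$ and $\pi_\star$ are certified before episode $t$. Given the history, $\pi_t$ and $\pi_\star$ are independent and identically distributed. Consequently,
\begin{align*}
\Prob(\mathcal C_t,\ \mathcal E,\ \Delta_t>8\epsilon)&\le\Prob\big(\mathcal C_t,\ \hat V(\pi_\star)-\hat V(\pi_t)>4\epsilon\big)\\
&=\Prob\big(\mathcal C_t,\ \hat V(\pi_t)-\hat V(\pi_\star)>4\epsilon\big)\le\Prob(\mathcal E^c).
\end{align*}
The last step uses the optimality of $\pi_\star$. The same symmetry bounds $\Prob(\mathcal C_t^c)$, and we obtain
\[
\Prob(\Delta_t>\Delta)\le2\,\Prob(\pi_\star\text{ is uncertified before episode }t)+2/T .
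\]
Summing over $t$ and using Lemma~\ref{lem:certify} and \eqref{eq:M} proves \eqref{eq:count}.

Write the right side of \eqref{eq:count} as $\alpha_1/\Delta^2+\alpha_2/\Delta$. Then
\[
\BReg(T)\le1+\int_{1/T}^1\Big(\min\Big\{T,\frac{\alpha_1}{\Delta^2}\Big\}+\frac{\alpha_2}{\Delta}\Big)\,d\Delta\le1+2\sqrt{\alpha_1T}+\alpha_2\ln T .
\]
This completes the proof of Theorem~\ref{thm:ts}. \qed

\section{Extensions beyond the Bayesian Setting}

\subsection{Frequentist Regret}

When the sampling distribution is held fixed for a block of episodes, trimming is unnecessary and coverage is cheaper.

\begin{lemma}\label{lem:iid}
Fix $F$, and play $m\ge3$ episodes with policies drawn independently from $\mu$. Let $\Gamma$ be the set of policies for which a replay of $n\ge1$ untrimmed episodes succeeds. Then $\E\,\mu(\Gamma^c)\le30Kn\ln(m)/m$.
\end{lemma}

Lemma~\ref{lem:iid} is proved in Appendix~\ref{app:iid}. It covers most policies under $\mu$. Algorithm~\ref{alg:elim} covers all of them by doubling the weight of each policy whose replay fails.

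\begin{algorithm}[htb]
\caption{Replay Elimination}\label{alg:elim}
\KwIn{$\Pi$, $T$, $\sigma$. Set $\Pi_1=\Pi$ and $J'=\lceil5\ln(2|\Pi|T^2)\rceil$. Stop after $T$ episodes.}
\For{phase $r=1,2,\dots$}{
Set $\epsilon_r=2^{-r}$ and $n=\lceil64\sigma^2/\epsilon_r^2\rceil$, and take the least $m\ge3$ with $m\ge240Kn\ln m$\;
Give every policy in $\Pi_r$ weight $1$\;
\For{block $1,\dots,J'$}{
Play $m$ episodes, drawing policies independently in proportion to the weights\;
From this block, replay $n$ episodes of each $\pi\in\Pi_r$\;
On success record the average reward of $\pi$, and on failure double its weight\;
}
Let $\hat V(\pi)$ be a median of the averages recorded in this phase, or $0$ if there are none\;
Set $\Pi_{r+1}=\{\pi\in\Pi_r:\hat V(\pi)\ge\max_{\Pi_r}\hat V-2\epsilon_r\}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:freq}
For every finite policy class and every $F$, Algorithm~\ref{alg:elim} satisfies
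\[
\Reg(T,F)\le C\big(\sigma\sqrt{KL\Lambda\,T}+KL\Lambda\big).
\]
\end{theorem}

\begin{proof}
Condition on the past and consider one phase, run to completion. By Lemma~\ref{lem:iid}, each block multiplies the total weight by at most $9/8$ in conditional expectation. A policy that fails at least $J'/2$ times has weight at least $2^{J'/2}$. By Markov's inequality, such a policy exists with probability at most
\[
|\Pi|(9/8)^{J'}2^{-J'/2}\le|\Pi|e^{-J'/5}.
\]

By Chebyshev's inequality, each ideal average is more than $\epsilon_r$ from $V_F(\pi)$ with conditional probability at most $1/64$. If $Z$ counts these blocks for a fixed $\pi$, then
\[
\Prob(Z\ge J'/4)\le8^{-J'/4}\,\E\,8^Z\le\big(8^{-1/4}\cdot71/64\big)^{J'}\le e^{-J'/5}.
\]
Outside these events, every policy has more than $J'/2$ recorded averages, and fewer than $J'/4$ of them are inaccurate. Its median is then within $\epsilon_r$ of its value.

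There are at most $T$ phases, so this holds in all of them with probability at least $1-1/T$. In that case $\pi_\star$ is never eliminated, and every policy in $\Pi_r$ is within $8\epsilon_r$ of optimal.

The value of $n$ is at most $64$ in the first phase. It is at most $4T$ in any later phase that is started, because the previous phase was completed. Hence $m\le CKLn$, and
\[
\Reg(T,F)\le1+\sum_{r\ge1}8\epsilon_r\min\Big\{T,\ CKL\Lambda\Big(1+\frac{\sigma^2}{\epsilon_r^2}\Big)\Big\}\le C\big(KL\Lambda+\sigma\sqrt{KL\Lambda\,T}\big).\qedhere
\]
\end{proof}

\subsection{Long-Run Average Reward}

Long episodes cost only a logarithm, so the result extends to a system that runs for $N\ge2$ consecutive periods. Suppose each period makes at most $d$ requests and earns a reward in $[0,1]$. Let $\Pi$ be a finite class of stationary Markov policies on an arbitrary state space.

\begin{assumption}\label{ass:avg}
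For a known $\tau\ge1$, the following hold.
\begin{enumerate}
\item Each $\pi\in\Pi$ has a gain $g(\pi)$ and a bias function $v_\pi$ with $\sup v_\pi-\inf v_\pi\le\tau$. That is, $g(\pi)+v_\pi(s)=\E_\pi[\text{reward}+v_\pi(\text{next state})\mid s]$ for every state $s$.
\item From any state, the retailer can return to a fixed state $s_0$ in expected time at most $\tau$.
\end{enumerate}
\end{assumption}

\begin{corollary}\label{cor:avg}
Under Assumption~\ref{ass:avg}, there is a learner whose expected total reward is at least
\[
N\max_{\pi\in\Pi}g(\pi)-C\tau\ln(2dN)\sqrt{dN\ln(2|\Pi|N)} .
\]
\end{corollary}

The proof is in Appendix~\ref{app:avg}. If the gain is Lipschitz over a bounded $k$-parameter class, a grid of mesh $1/N$ gives regret $\tilde O(\tau\sqrt{dkN})$. For one stream, this is the rate that \cite{zalsy} obtains from an information order of width one. Here no order is required.

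\subsection{Lower Bounds}

Let $Q=d(1+\lfloor\log_4H\rfloor)$, so that $K/2\le Q\le K$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Suppose $Q\ge2$, $N\ge1$ and $T\ge Q\ln(1+N)$. There are a class of $QN$ policies and a prior under which every learner has
\[
\BReg(T)\ge2^{-10}\sqrt{QT\ln(1+N)} .
\]
\item[(b)] Let $d=H=2$, and allow the two demands of an episode to be dependent, while episodes remain i.i.d. There is a class of $\lceil4T^{1/3}\rceil$ policies on which every learner has regret at least $T^{2/3}/40$ for some joint distribution.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (b) adapts the hidden-peak argument used for posted prices in \cite{kl}.

Part (a) matches Theorem~\ref{thm:freq}, with $\sigma=1/2$, within a factor $CL$. It matches the leading term of Theorem~\ref{thm:ts} within a factor $CL^2$. If all demands were observed, every policy could be evaluated in every episode, and the regret would be $O(\sqrt{T\ln|\Pi|})$. The worst-case price of censoring is therefore a factor $\sqrt{d\log(2H)}$, up to powers of $L$.

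\section{Conclusions}

Every known system driven by censored independent demands can be learned at the square-root rate against any finite policy class. TS does so under every prior, with a leading term that is minimax optimal up to logarithms.

The results have limits. The guarantee for TS is Bayesian, and our frequentist guarantee is for a different algorithm. We do not know whether TS needs the additive $d^3$ term. Both algorithms search over $\Pi$, so we make no claim of computational efficiency. Finally, we do not cover demand that depends on continuous covariates in an unknown way.

\appendix
\section{Appendix}

\subsection{Proof for Lemma~\ref{lem:reader}}\label{app:reader}

A request touches only the table of its own stream, so we fix a stream and drop its index. For a segment $I$, an \emph{$I$-row} is a row generated from $F$ conditioned on the complement of $I$. It is empty if that complement has probability zero. The definition of a row gives two facts.
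\begin{enumerate}
\item[(a)] Given that an $I$-row has no mark in a segment $I'\supseteq I$, it is an $I'$-row.
\item[(b)] Given that its first mark is $z$, its remaining marks form a $[0,z]$-row.
\end{enumerate}

Let $I_0=[0,\infty)$ and $I_r=\{x:A(x)\ge r\}$. These are decreasing segments. We prove by induction the following invariant: given all requests and answers so far, the parts of the rows $r\ge1$ outside $I_r$ are independent $I_r$-rows. It holds before the first request.

The next segment $S$ is determined by the past and an independent seed. The nonempty sets $I_{r-1}\setminus I_r$ partition $[0,\infty)$ into finitely many intervals, arranged from left to right in decreasing order of $r$. The reader visits them in this order. It examines row $r$ on $S\cap(I_{r-1}\setminus I_r)$ and stops at the first mark it finds.

Suppose it reaches interval $r$ without finding a mark. By the invariant, the first unread mark of row $r$ has distribution $F$ conditioned on the complement of $I_r$. The earlier intervals have union $I_r$, so this is also the distribution of a fresh demand given that it missed those intervals. Interval by interval, the search therefore has the same distribution as a search for a fresh demand in $S$. The answer has the required conditional distribution.

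If $E$ is the exposed segment, row $r$ has now been read exactly on $I_r\cup(E\cap I_{r-1})$, which is its new segment $I_r$. The answer imposes a separate condition on each row. A row was either untouched, found empty on a set fixed before the request, or read up to its first unread mark. Facts (a) and (b) restore the invariant. \qed

\subsection{Proof for Lemma~\ref{lem:test}}\label{app:test}

Let $I_c$ be the $(\epsilon/K)$-segment of $W_c$ under $\pi$. By \eqref{eq:quantile},
\[
\Prob(U_c\not\supseteq I_c)\le(1-\epsilon/K)^{n_1}\le e^{-\lambda}.
\]
Condition on a pilot for which $U_c\supseteq I_c$ for every $c$. The trimmed episodes are then i.i.d., and by \eqref{eq:quantile} each is abandoned with probability at most $\epsilon$. An episode that is not abandoned earns its untrimmed reward. So the trimmed reward has mean within $\epsilon$ of $V_F(\pi)$. Its second moment about $V_F(\pi)$, and hence its variance, is at most $\sigma^2+\epsilon$.

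By Bernstein's inequality, the average differs from its mean by more than $\epsilon$ with probability at most
\[
2\exp\Big(-\frac{n_2\epsilon^2}{2(\sigma^2+\epsilon)+2\epsilon/3}\Big)\le2e^{-\lambda}.
\]
The total error probability is at most $(K+2)e^{-\lambda}\le1/(eT)$. \qed

\subsection{Proof for Lemma~\ref{lem:iid}}\label{app:iid}

We may assume $m\ge16\ln m$, since otherwise the bound exceeds one. Draw $\pi\sim\mu$ independently of everything else. We must bound the probability that its replay fails. Each ideal episode has the same marginal distribution as a real episode.

Let $I_{c,k}$ be the $2^{-k}$-segment of $W_c$ under this common distribution, and apply Lemma~\ref{lem:compare} with $\bar k=\lfloor\log_2(m/(8\ln m))\rfloor$. By \eqref{eq:quantile}, $a_{c,k}$ is binomial with mean at least $m2^{-k}$, while $\E b_{c,k}\le n2^{1-k}$. The Chernoff bound and Markov's inequality give, for $1\le k\le\bar k$,
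\[
\Prob\big(a_{c,k}<m2^{-k}/2\big)\le e^{-m2^{-k}/8}\le\frac1m,\qquad
\Prob\big(b_{c,k}>m2^{-k}/4\big)\le\frac{8n}{m}.
\]
Also, some ideal episode has $W_c\not\subseteq I_{c,\bar k}$ with probability at most $n2^{-\bar k}\le16n\ln(m)/m$. The replay therefore fails with probability at most
\[
\frac{Kn}{m}\,(9\log_2m+16\ln m)\le\frac{30Kn\ln m}{m}. \qquad\qed
\]

\subsection{Proof for Corollary~\ref{cor:avg}}\label{app:avg}

Let $\kappa=d\ln^2(2dN)\ln(2|\Pi|N)$. We may assume $N\ge4\kappa$, since the regret is at most $N$. Set $h=\lceil\sqrt{N/\kappa}\rceil$ and $T=\lceil N/h\rceil$. An episode runs one policy for $h$ periods from $s_0$, and its reward is the average over these periods. Between episodes, return to $s_0$ and discard the data collected on the way. Here $H=dh$ and $KL\Lambda\le C\kappa$.

By Assumption~\ref{ass:avg}, the total reward of an episode equals
\[
hg(\pi)+v_\pi(s_0)-v_\pi(\text{final state})+\text{a sum of }h\text{ martingale differences}.
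\]
Each difference has conditional range at most $1+\tau\le2\tau$. Thus $|hV_F(\pi)-hg(\pi)|\le\tau$, and we may take $\sigma=\min\{1/2,\,2\tau/\sqrt h\}$. Run Algorithm~\ref{alg:elim} with these parameters until period $N$.

At most $T$ episodes start, and whether one starts is known beforehand. Relative to $\max_\pi g(\pi)$ per period, the started episodes, run to completion, lose at most $h\Reg(T,F)+\tau T$ in expectation. The returns to $s_0$ lose at most $\tau T$. Cutting the last episode short changes the total by at most $h$. By Theorem~\ref{thm:freq} and $hT\le2N$, the sum is at most
\[
C\big(\tau\sqrt{\kappa hT}+h\kappa\big)+2\tau T+h\le C\tau\sqrt{\kappa N}. \qquad\qed
\]

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a): construction.}
Let $s=1+\lfloor\log_4H\rfloor$, let $h_j=2^{s-j}$ for $j=1,\dots,s$, and define $\epsilon>0$ by
\[
\epsilon^2=\frac{Q\ln(1+N/4)}{16T}\le\frac1{16}.
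\]
A demand consists of a uniform index $j\in\{1,\dots,s\}$ and $N$ signs that are independent given $j$. It is encoded as an integer in $[(j-1)2^N,j2^N)$. A request at level $j2^N$ reveals demands with index at most $j$, and reveals nothing about the signs of the others.

Call a pair $g=(i,j)$ of a stream and an index a \emph{group}, and write $h_g=h_j$. There are $Q$ groups. For $b\in\{1,\dots,N\}$, policy $(g,b)$ makes $sh_j\le4^{s-1}\le H$ requests to stream $i$ at level $j2^N$. It sums sign $b$ over the demands that have index $j$. If the sum is $Y$, its reward is $\frac12+\frac12\sin(Y/\sqrt{h_j})$.

Under the null distribution, all signs are fair. Under alternative $(g,b)$, sign $b$ in group $g$ has mean $\epsilon/\sqrt{h_g}$, and all other signs are fair. The prior is uniform on the alternatives.

\paragraph{Part (a): the gap.}
Under alternative $(g,b)$, every other policy has value $1/2$ by symmetry. Write $h=h_g$ and $a=h^{-1/2}$. For policy $(g,b)$, the mean of $\sin(aY)$ is the imaginary part of $z^{sh}$, where
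\[
z=1-\frac{1-\cos a}{s}+\mathrm i\,\frac{\epsilon a\sin a}{s}.
\]
The real part of $z$ lies in $[1-\frac1{2sh},1]$, and its imaginary part lies in $[0.84,1]\cdot\frac{\epsilon}{sh}$. Hence $|z|^{sh}\ge1/2$ and $sh\arg z\in[3\epsilon/4,2\epsilon]$. It follows that $\E\sin(aY)\ge\epsilon/4$, so the gap is at least $\epsilon/8$.

\paragraph{Part (a): the learner.}
Let $T_g$ count the episodes that use a policy of group $g$, and let $n_g$ count the observed demands of group $g$. An episode of group $(i,j')$ reveals on average $h_{j'}$ demands of each group $(i,j)$ with $j\le j'$. Since $\sum_{j\le j'}h_{j'}/h_j\le2$, we have $\sum_g\E n_g/h_g\le2T$. Moreover, at most one group has $T_g>T/2$. So the events
\[
\mathcal A_g=\{T_g\le T/2,\ n_g\le16Th_g/Q\}
\]
have null probability at least $1-1/Q-1/8\ge3/8$, on average over $g$.

Generate the sign vectors of the successive observed demands of group $g$ in advance. The event $\mathcal A_g$ depends only on the first $n=\lfloor16Th_g/Q\rfloor$ of them, and on independent randomness whose distribution is unchanged by the alternatives $(g,b)$. For these $n$ vectors, the $\chi^2$ divergence of the uniform mixture over $b$ from the null is
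\[
\frac{(1+\epsilon^2/h_g)^n-1}{N}\le\frac{e^{16T\epsilon^2/Q}-1}{N}=\frac14 .
\]
The total variation distance is thus at most $1/4$. Under the prior, $\mathcal A_g$ therefore holds for the true group with probability at least $1/8$. The Bayesian regret is at least $\frac18\cdot\frac T2\cdot\frac\epsilon8$. The claim follows from $\ln(1+N/4)\ge\frac14\ln(1+N)$.

\paragraph{Part (b).}
Let $N=\lceil4T^{1/3}\rceil$. The demand $D_1$ is uniform on $\{0,\dots,2N-1\}$, and $D_2\in\{0,1\}$. Policy $k\in\{1,\dots,N\}$ requests $D_1$ at level $k$. If $D_1<k$, it stops with reward $1/2$. Otherwise it requests $D_2$ at level $1$ and earns $D_2$.

Under the null distribution, $D_2$ is an independent fair coin. Under alternative $j\in\{1,\dots,N\}$, we set $D_2=1$ when $D_1=j$ and $D_2=0$ when $D_1=j-1$, and leave it fair otherwise.

For $k\ne j$, the event $\{D_1\ge k\}$ contains both of these values or neither. Policy $k$ then has value $1/2$, and its observations have their null distribution. Policy $j$ has value $1/2+1/(4N)$. When it sees $D_2$, the conditional mean is $\frac12+\frac1{2(2N-j)}$. One play of it therefore contributes at most $-\frac12\ln(1-N^{-2})\le N^{-2}$ to the Kullback--Leibler divergence of the null from alternative $j$.

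Choose a policy $j$ that is played at most $T/N$ times in expectation under the null. The divergence between the two distributions of the history is at most $T/N^3\le1/64$. By Pinsker's inequality, policy $j$ is played at most $T/N+T/4\le T/2$ times in expectation under alternative $j$. The regret is at least $T/(8N)\ge T^{2/3}/40$. \qed

\end{document}
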